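\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{titlesec}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\titleformat{\section}[block]{\large\scshape\filcenter}{\thesection.}{0.5ex}{}
\titleformat{\subsection}[runin]{\bfseries}{\thesubsection.}{0.5ex}{}[.]

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{assumption}[lemma]{Assumption}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ve}{\varepsilon}
\newcommand{\e}{\mathrm{e}}
\newcommand{\SPD}{\mathrm{SPD}}
\newcommand{\Log}{\mathrm{Log}}
\newcommand{\dAI}{d_{\mathrm{AI}}}
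\newcommand{\dLE}{d_{\mathrm{LE}}}
\newcommand{\dBW}{d_{\mathrm{BW}}}
\newcommand{\flex}{\mathrm{flex}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Co}{\mathcal{C}}
\newcommand{\norm}[1]{\|#1\|}

\title{Linear-Size Sparsification of Metric Double Integrals\\ for Diffusion Tensor Images}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A metric double integral couples all pairs of the $N$ pixels of a manifold-valued image. We prove that, for every kernel and every exponent $p\geq1$, a fixed set of $O(N\ve^{-\theta})$ reweighted pairs reproduces the energy of \emph{every} image up to a factor $1\pm\ve$. Here $\theta$ is any number larger than $\max\{p,2\}$, and this threshold is optimal. The result holds for diffusion tensors with the affine-invariant metric, without bounds on the eigenvalues, for all simply connected symmetric spaces, and for all closed Riemannian manifolds. More generally, among the metric spaces of finite Nagata dimension we characterize those for which $N\ve^{-O(1)}$ pairs suffice. Already for $3\times3$ tensors, weights which are arbitrarily accurate for scalar images can fail for the affine-invariant metric.
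\end{abstract}

\section{Introduction}\label{sec:intro}
This paper is concerned with the number of pixel pairs which a non-local regularizer for manifold-valued images really needs.

Frischauf, Melching and Scherzer \cite{FMS}, building on \cite{CMS}, denoise and inpaint diffusion tensor images $w:\Omega\subset\R^n\to\SPD(3)$ with the regularizer
\begin{equation}\label{eq:phi}
\boxed{\int_{\Omega\times\Omega}\frac{d^p(w(x),w(y))}{|x-y|^{n+ps}}\,\rho^l(x-y)\,\mathrm{d}(x,y),}
\end{equation}
where $d$ is a metric on the positive definite matrices and $l\in\{0,1\}$ switches a mollifier $\rho$ off or on. They make two concessions to computation time. They use the flat log-Euclidean metric \cite{AFPA} in place of the curved affine-invariant metric \cite{PFA}. They also restrict $\rho$ to a few pixels, although a large support would be preferable \cite[Section 6.1]{FMS}, since the full functional on $N$ pixels has about $N^2/2$ terms. This cut-off changes the model: for a fixed smooth image, the pairs within a fixed number of pixels carry a vanishing share of the full energy as the grid is refined. The same quadratic cost arises for the data-dependent kernels of graph-based methods \cite{BT}.

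We show that a linear number of terms suffices, also in the curved case. For arbitrary weights $\mu_{xy}\geq0$ on the pairs of $N$ pixels there are weights $\tilde\mu_{xy}\geq0$, at most $CN\ve^{-\theta}$ of them non-zero, such that
\begin{equation}\label{eq:goal}
\boxed{\sum_{\{x,y\}}\tilde\mu_{xy}\,d^p(w(x),w(y))=(1\pm\ve)\sum_{\{x,y\}}\mu_{xy}\,d^p(w(x),w(y))\quad\text{for all images }w.}
\end{equation}
For the affine-invariant metric every $\theta>\max\{p,2\}$ is admissible. The new weights depend neither on the data, nor on the inpainting domain, nor on the regularization parameter.

For scalar images \eqref{eq:goal} is the problem of graph sparsification \cite{BK,ST}. Batson, Spielman and Srivastava \cite{BSS} obtained $O(N\ve^{-2})$ pairs for $p=2$. Their theorem applies whenever $d^{p/2}$ embeds isometrically into a Hilbert space, for instance to the log-Euclidean metric with $p\leq2$. Extensions to sums of norms and to subspaces of $\ell_p$ are given in \cite{JLLS,RR26,PT}; all of them use a linear structure on the unknowns. The problem for kernels $d^p$ with a non-Euclidean metric was raised by Naor \cite{Naor}, already with a constant factor in place of $1\pm\ve$. For the affine-invariant metric on $\SPD(3)$ we know of no earlier bound of linear size, for any $p$. Scalar sparsifiers cannot simply be reused, as we prove in Theorem~\ref{thm:notransfer}. The reason is that $\SPD(3)$, seen from far away, contains the incidence geometry of points and lines in the plane.

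The main step of our proof is a compression theorem for arbitrarily large families of discrete gradients (Theorem~\ref{thm:compress}). It describes their large entries by few ``atoms'', and every atom belongs to a single member of the family. Because of this last property a point of the target space can be attached to each atom, and the geometry reduces to counting distance patterns among few points.

Several ingredients are taken from elsewhere. We use weakly expanding subgraphs as in \cite{KS,AALO}, Maurey's sampling argument \cite{Pis}, the bump functions of Assouad-type embeddings \cite{LS}, and the max-stability of exponential variables as in \cite{And}. Pairs are removed by partial colouring, which was used for sparsification in \cite{RR20,RR26}. The colouring maximizes a random linear functional, as in \cite{ES}.

Section~\ref{sec:not} fixes the setting. Section~\ref{sec:gen} proves the characterization for general metric spaces. In Section~\ref{sec:DT} we apply it to diffusion tensors and other manifolds and show that the exponent is optimal. Section~\ref{sec:comp} compares the log-Euclidean with the affine-invariant metric.

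\section{Notation and Setting}\label{sec:not}
We work with discretized functionals. The dimension of the image domain plays no role, and the letters $n$ and $s$ are free from now on.

\begin{assumption}\label{ass:graph}
\begin{enumerate}
\item $(K,d)$ is a metric space and $p\in[1,\infty)$.
\item $(V,E)$ is a simple graph with $N$ vertices and $M$ edges. The endpoints of $e\in E$ are called $e^+$ and $e^-$, and $\mu_e>0$ is its weight.
\end{enumerate}
\end{assumption}

An \emph{image} is a map $w:V\to K$. We write $d_w(e)=d(w(e^+),w(e^-))$, and $\nabla f(e)=f(e^+)-f(e^-)$ for $f:V\to\R$. Constants $C,c>0$ may change from line to line. They may depend on $K$ and on fixed exponents, but never on the graph, its weights, $\ve$ or $\delta$.

\begin{definition}[Sparsifier]
Let $\Phi^\mu(w)=\sum_e\mu_e\,d_w(e)^p$ and $\ve\in(0,1)$. A vector $\tilde\mu\in[0,\infty)^E$ is an \emph{$\ve$-sparsifier} if
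\[
|\Phi^{\tilde\mu}(w)-\Phi^\mu(w)|\leq\ve\,\Phi^\mu(w)\qquad\text{for all }w:V\to K.
\]
Its \emph{size} is the number of its non-zero entries.
\end{definition}

\subsection{Target spaces}
On the set $\SPD(m)$ of real symmetric positive definite $m\times m$ matrices, the affine-invariant and the log-Euclidean metric are
\[
\dAI(A,B)=\norm{\Log(A^{-1/2}BA^{-1/2})}_F,\qquad \dLE(A,B)=\norm{\Log A-\Log B}_F .
\]
The Bures--Wasserstein metric is $\dBW(A,B)=\min\{\norm{X-Y}_F: XX^T=A,\ YY^T=B\}$, with $X,Y\in\R^{m\times m}$.

\begin{definition}[Nagata dimension]\label{def:nagata}
$K$ has \emph{finite Nagata dimension} if there is an integer $c_0\geq1$ with the following property. For every $r>0$ there is a cover $\U_r$ of $K$ by non-empty sets of diameter at most $c_0r$, such that every point has distance less than $r$ from at most $c_0$ members of $\U_r$.
\end{definition}

Doubling spaces and homogeneous Hadamard manifolds have this property, and it passes to subsets and finite products \cite{LS}. In particular it holds for $(\SPD(m),\dAI)$.

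The next notion measures how many distances per point can be varied independently.

\begin{definition}[Flexibility]\label{def:flex}
Let $\delta\in(0,1)$. A set $F\subset[0,1]^E$ \emph{$\delta$-shatters} $E'\subset E$ if there are levels $h_e$ such that for every $S\subset E'$ some $v\in F$ satisfies $v_e\geq h_e+\delta$ on $S$ and $v_e\leq h_e$ on $E'\setminus S$. A graph is \emph{$\delta$-flexible} if its edge set is $\delta$-shattered by
\[
\{d_w/R:\ w:V\to K,\ R>0,\ R\geq\textstyle\max_e d_w(e)\}.
\]
We denote by $\flex(\delta)$ the supremum of $|E|/|V|$ over all $\delta$-flexible graphs.
\end{definition}

\subsection{Counting tools}
For reals $0<\nu\leq X$, a set with at most $X$ elements has at most $(\e X/\nu)^\nu$ subsets of size at most $\nu$. If the vertices of a graph carry arbitrary labels, we call the set of edges whose endpoints have equal labels the \emph{equality pattern}. It is determined by any of its spanning forests. Hence
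\begin{equation}\label{eq:patterns}
\text{a graph with at most $\nu$ vertices and at most $X\geq\nu$ edges has at most $(\e X/\nu)^\nu$ equality patterns.}
\end{equation}
We also use the following known results.

\begin{lemma}\label{lem:tools}
\begin{enumerate}
\item\label{it:warren} {\normalfont(\cite{War}, see \cite{Alon}.)} $P\geq k$ real polynomials of degree at most $D$ in $k$ variables realize at most $(8\e DP/k)^k$ sign vectors in $\{-1,0,1\}^P$.
\item\label{it:RV} {\normalfont(\cite[Theorem 4.4]{RV}.)} Let $F\subset[0,1]^L$, $0<\delta<1/2$ and $1\leq v\leq L$. If $F$ does not $c\delta$-shatter any set of more than $v$ coordinates, then $F$ splits into at most $\exp(Cv\log^2(2L/(v\delta)))$ sets of $\ell_\infty$-diameter at most $\delta$. Here $c$ and $C$ are absolute constants.
\item\label{it:LT} {\normalfont(\cite[Chapters 3 and 4]{LT}.)} Let $\sigma$ be uniformly distributed on $\{-1,1\}^L$ and let $F\subset\R^L$ be bounded. If $\psi:\R\to\R$ is $1$-Lipschitz and $\psi(0)=0$, then $\Ex\sup_{v\in F}\sum_i\sigma_i\psi(v_i)\leq\Ex\sup_{v\in F}\langle\sigma,v\rangle$. If $F$ is finite, then $\Ex\max_{v\in F}|\langle\sigma,v\rangle|\leq\sqrt{2\log(2|F|)}\,\max_{v\in F}\norm{v}_2$.
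\end{enumerate}
\end{lemma}

\section{Sparsification on metric spaces}\label{sec:gen}
The aim of this section is the following characterization.

\begin{theorem}\label{thm:main}
Let $K$ have finite Nagata dimension and let $p\in[1,\infty)$.
\begin{description}
\item[\normalfont\emph{Sufficiency:}] Let $\gamma\geq0$ and $\flex(\delta)\leq C\delta^{-\gamma}$ for all $\delta\in(0,1)$. Let $\theta>(1+\gamma/2)\max\{p,2\}$. Then for every $\ve\in(0,1)$, every weighted graph on $N$ vertices has an $\ve$-sparsifier of size at most $CN\ve^{-\theta}$.
\item[\normalfont\emph{Necessity:}] If this conclusion holds for some $\theta$, then $\flex(\delta)\leq C\delta^{-p\theta}$ for all $\delta\in(0,1)$.
\end{description}
In particular, if sparsifiers of size $N\ve^{-O(1)}$ exist for one exponent $p$, they exist for all $p$.
\end{theorem}

Until the end of Lemma~\ref{lem:step} we assume the hypotheses of the sufficiency part, and we use the following notation:
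\[
\chi=1+\gamma/2,\qquad \max\{p,2\}<q<\theta/\chi,\qquad \Delta=M/N,\qquad\Lambda=\log\Delta .
\]
We suppose that $\Delta\geq4$. The \emph{length} of an edge is $\ell_e=\mu_e^{-1/q}$, and $\nabla_\ell f(e)=\nabla f(e)/\ell_e$.

\subsection{Routing}
We first express the gradient on half of the edges as a widely spread combination of gradients.

\begin{lemma}\label{lem:flow}
Let $\kappa\in(0,1)$ and let $D\geq1$ be an integer. Every graph with $N$ vertices and at least $DN$ edges has a subgraph $H$, with at least one edge, such that for all vertices $x,x'$ of $H$ there is $\vartheta\in\R^{E(H)}$ with
\[
f(x)-f(x')=\sum_g\vartheta_g\nabla f(g)\ \text{ for all }f,\qquad |D\vartheta_g|\leq C,\qquad\sum_g|D\vartheta_g|^{1+\kappa}\leq CD.
\]
\end{lemma}

\begin{proof}
Put $a=\kappa/3$. Choose an inclusion-minimal set of $n\geq2$ vertices which spans at least $D(n-n^{1-a})$ edges, and let $H$ be the induced subgraph. A proper subset $S$ with $k\geq1$ vertices spans at most $D(k-k^{1-a})$ edges. If $k\leq n/2$, its edge boundary in $H$ therefore satisfies
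\[
|\partial S|\geq D\big(k^{1-a}+(n-k)^{1-a}-n^{1-a}\big)\geq aDk^{1-a}.
\]

Given $f$, number the vertices of $H$ so that $f_1\geq\dots\geq f_n$, and let $S_k$ consist of the first $k$ of them. Order the edges by the smaller number of their endpoints. Let $F_i$ consist of the first $2^{i+2}D$ edges, or of all edges if there are fewer.

Let $2^i\leq k<2^{i+1}$ and $k\leq n/2$. The edges meeting $S_k$ form an initial segment. So either $F_i\supset\partial S_k$, or $F_i$ has $2^{i+2}D$ edges which all meet $S_k$, and at most $Dk$ of them lie inside $S_k$. In both cases $|F_i\cap\partial S_k|\geq aD2^{i(1-a)}$. Moreover,
\[
\sum_{g\in F_i}|\nabla f(g)|=\sum_k(f_k-f_{k+1})\,|F_i\cap\partial S_k|.
\]
This bounds the gaps $f_k-f_{k+1}$ with $k\leq n/2$. The same argument for $-f$ bounds the others. With $Z_i=\{\zeta:\norm{\zeta}_\infty\leq1,\ \norm{\zeta}_1\leq2^{i+2}D\}$ we obtain
\[
f(x)-f(x')\leq\max_{\vartheta\in Z}\langle\vartheta,\nabla f\rangle,\qquad Z=\frac{2}{aD}\sum_{i\geq0}2^{-i(1-a)}Z_i .
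\]
The set $Z$ is compact and convex. By separation, some $\vartheta\in Z$ represents the functional $f\mapsto f(x)-f(x')$. Elements of $Z_i$ have $\ell_{1+\kappa}$-norm at most $(2^{i+2}D)^{1/(1+\kappa)}$. Since $1-a>1/(1+\kappa)$, both bounds follow by summing geometric series.
\end{proof}

\begin{lemma}\label{lem:route}
Let $b=128\cdot8^q$. There are a set $E_0\subset E$ with $|E_0|\geq M/2$ and matrices $\Theta^0,\dots,\Theta^J\in\R^{E_0\times E}$ such that
\begin{enumerate}
\item $\nabla_\ell f=\sum_j\Theta^j\nabla_\ell f$ on $E_0$ for all $f:V\to\R$,
\item all entries of $\Theta^j$ have modulus at most $Cb^{-j}/\Delta$,
\item every row and every column of $\Theta^j$ has at most $C\Delta(2b)^j$ non-zero entries.
\end{enumerate}
\end{lemma}

\begin{proof}
Define $\kappa$ by $b^\kappa=2$. We construct the rows of a matrix $\Theta$ one at a time so that, with a constant $C_1\geq1$,
\begin{equation}\label{eq:row}
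\nabla_\ell f(e)=\sum_g\Theta_{eg}\nabla_\ell f(g),\qquad|\Delta\Theta_{eg}|^{1+\kappa}\leq C_1,\qquad\sum_g|\Delta\Theta_{eg}|^{1+\kappa}\leq C_1\Delta .
\end{equation}
The \emph{load} of $g$ is the sum of $|\Delta\Theta_{eg}|^{1+\kappa}$ over the rows $e$ constructed so far.

While there are fewer than $M/2$ rows, fewer than $M/4$ edges have load above $2C_1\Delta$. Hence at least $M/4$ edges have no row yet and load at most $2C_1\Delta$. Apply Lemma~\ref{lem:flow} to these edges with $D=\lfloor\Delta/4\rfloor\geq\Delta/8$. Let $e$ be a longest edge of $H$, take $\vartheta$ for the pair $(e^+,e^-)$, and put $\Theta_{eg}=\vartheta_g\ell_g/\ell_e$. Since $|\Theta_{eg}|\leq|\vartheta_g|$, this row satisfies \eqref{eq:row}, with $C_1$ determined by Lemma~\ref{lem:flow} alone.

We end with at least $M/2$ rows, and all loads are at most $3C_1\Delta$. Let $\Theta^j$ retain the entries with $b^{-j-1}<|\Delta\Theta_{eg}|/C_1\leq b^{-j}$. A row or column contains at most $C\Delta b^{j(1+\kappa)}=C\Delta(2b)^j$ of them.
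\end{proof}

The set $E_0$ and the matrices $\Theta^j$ are fixed from now on.

\subsection{Compression}
A \emph{gradient array} is a matrix $y=(y_{e\alpha})$ with rows $e\in E$ and finitely many columns, each of the form $\nabla_\ell f_\alpha$. We put
\[
\omega(\tau)=\min\{\tau^2,|\tau|^{q+1}\},\qquad\omega(y)=\sum_{e,\alpha}\omega(y_{e\alpha}),\qquad\norm{x}^2=\sum_e\max_\alpha x_{e\alpha}^2 ,
\]
where the last sum runs over the rows of the matrix $x$. Let $t\in\R^{E_0\times n}$, and let $\pi$ map $\{1,\dots,n\}$ to the column indices of $y$. We write $(\pi t)_{e\alpha}=\sum_{\pi(a)=\alpha}t_{ea}$. The indices $a\in\{1,\dots,n\}$ are called \emph{atoms}.

\begin{theorem}\label{thm:compress}
Let $1\leq T\leq\Delta$ and $n=\lceil6NT\Lambda\rceil$. There is a set of at most $\exp(Cn\Lambda)$ \emph{templates} $t\in\R^{E_0\times n}$, each with at most $\Delta^C$ non-zero entries per row, with the following property. For every gradient array $y$ with $\omega(y)\leq TM$ there are a template $t$ and a map $\pi$, injective on the support of each row of $t$, such that
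\[
\norm{y|_{E_0}-\pi t}\leq C\sqrt M .
\]
\end{theorem}

\begin{proof}
\textbf{Step 1: Truncation.}
Let $r=q+1$, and let $\norm{x}_*^2=\sum_e\norm{x_e}_r^2$, where $x_e$ is a row of $x$. Separating the entries of modulus below and above $1$ gives $\norm{y_e}_r^2\leq2+2\sum_\alpha\omega(y_{e\alpha})$. Thus $\norm{y}_*\leq2\sqrt{TM}$. The absolute row and column sums of $\Theta^j$ are at most $C2^j$, so Schur's test gives
\begin{equation}\label{eq:schur}
\norm{\Theta^jx}\leq C2^j\norm{x},\qquad\norm{\Theta^jx}_*\leq C2^j\norm{x}_* .
\end{equation}

Put $B_j=\lceil(64^jT)^{r/2}\rceil$. Let $s_j(x_e)$ be the $(B_j+1)$st largest modulus in the row $x_e$, or zero if the row is shorter. The function $s_j$ is $1$-Lipschitz for the maximum norm, and $s_j(x_e)\leq B_j^{-1/r}\norm{x_e}_r$. Let $H_j$ replace by zero, in each row, all entries of modulus at most $s_j(x_e)$. Then $H_jx$ has at most $B_j$ non-zero entries per row, and
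\begin{equation}\label{eq:H}
\norm{H_jx-x'}\leq2\norm{x-x'}+8^{-j}T^{-1/2}\norm{x'}_*\qquad\text{for all }x,x' .
\end{equation}
Let $z^j$ be obtained from $H_jy$ by rounding towards zero to multiples of $8^{-j}$. By \eqref{eq:H}, and since $\tau^2\leq8^{jq}\omega(\tau)$ for $|\tau|\geq8^{-j}$,
\begin{equation}\label{eq:z}
\norm{y-z^j}\leq3\cdot8^{-j}\sqrt M,\qquad\sum_{g,\alpha}(z^j_{g\alpha})^2\leq8^{jq}TM .
\end{equation}

\textbf{Step 2: Sampling.}
Let $h_j=\Delta b^j64^{-j}/\Lambda$. Keep each non-zero entry $z$ of $z^j$ independently with probability $\min\{1,z^2/h_j\}$, and divide it by this probability. This gives a random matrix $\hat z^j$ with mean $z^j$. Its entries have variance at most $h_j$ and deviate from their means by at most $8^jh_j$. By \eqref{eq:z} and the choice of $b$, its expected number of non-zero entries is at most $2^{-j}NT\Lambda$.

Put $\lambda=2^j\Lambda\geq1$ and $\zeta=4^j\Theta^j(\hat z^j-z^j)$. An entry of $\zeta$ is a sum of independent centred variables. Their moduli, and the sum of their variances, are bounded respectively by
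\[
4^j\cdot\frac{Cb^{-j}}{\Delta}\cdot8^jh_j=\frac C\lambda\qquad\text{and}\qquad16^j\cdot\frac{Cb^{-j}}{\Delta}\cdot2^j h_j=\frac C\lambda .
\]
Hence $\Ex\exp(\pm\lambda\zeta_{e\alpha})\leq\exp(C\lambda)$. In a given row, at most $C\Delta(2b)^jB_j\leq\exp(C\lambda)$ entries of $\zeta$ are not identically zero. Consequently $\max_\alpha|\zeta_{e\alpha}|$ exceeds $\tau$ with probability at most $2\exp((C-\tau)\lambda)$, and $\Ex\norm{\zeta}^2\leq CM$.

By Markov's inequality, \eqref{eq:schur} and \eqref{eq:z}, we can fix $\hat z^j$ with at most $\nu_j=3\cdot2^{-j}NT\Lambda$ non-zero entries and
\begin{equation}\label{eq:sample}
\norm{\Theta^j(\hat z^j-y)}\leq C4^{-j}\sqrt M .
\end{equation}

\textbf{Step 3: Reconstruction.}
Let $y^j=\sum_{i\geq j}\Theta^iy$. Since $y$ is a gradient array, $y^j=y|_{E_0}-\sum_{i<j}\Theta^iy$. Therefore $\norm{y^j}_*\leq C2^j\sqrt{TM}$. Define
\[
x^{J+1}=0,\qquad x^j=H_j\big(x^{j+1}+\Theta^j\hat z^j\big)\quad(j=J,\dots,0).
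\]
By \eqref{eq:H} and \eqref{eq:sample},
\[
\norm{x^j-y^j}\leq2\norm{x^{j+1}-y^{j+1}}+C4^{-j}\sqrt M .
\]
As $y^{J+1}=0$ and $y^0=y|_{E_0}$, it follows that $\norm{x^0-y|_{E_0}}\leq C\sqrt M$.

\textbf{Step 4: Counting.}
We introduce one atom $a$ of level $j$ for each non-zero entry $(g,\alpha)$ of $\hat z^j$, and we set $\pi(a)=\alpha$. The atoms are numbered by decreasing level, and within a level according to a fixed order of the rows $g$. There are at most $\sum_j\nu_j\leq n$ of them. Unused atoms receive zero columns and arbitrary values of $\pi$. We now run Step 3 on the atoms, recording only a little information about $\pi$. Let $X_j=M(2^j\Delta)^{C}$ with $C$ large.

First we record, for every atom of level $j$, its row $g$ and the non-zero integer $8^jz^j_{g\alpha}$. This integer determines $\hat z^j_{g\alpha}$. The rows form a non-decreasing sequence of length at most $\nu_j$. The moduli of the integers have sum at most $X_j$, by \eqref{eq:z}. Thus the rows, and likewise the partial sums of the moduli, are described by a subset of size at most $\nu_j$ of a fixed set of size at most $X_j$. Including the signs, there are at most $2^{\nu_j}(\e X_j/\nu_j)^{2\nu_j}$ possibilities.

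Next we construct matrices $t^j$, supported on the atoms of level at least $j$, such that $\pi t^j=x^j$ and $\pi$ is injective on the support of each row. We start from $t^{J+1}=0$. Given $t^{j+1}$, fill in the column $(\Theta^j_{eg}\hat z^j_{g\alpha})_{e}$ for each atom $(g,\alpha)$ of level $j$. The resulting matrix $t'$ satisfies $\pi t'=x^{j+1}+\Theta^j\hat z^j$. It has at most $B_{j+1}+C\Delta(2b)^jB_j$ non-zero entries per row.

Join two atoms of level at least $j$ if they lie in the support of a common row of $t'$. This graph is determined by the previous records. It has at most $2\nu_j$ vertices and at most $X_j$ edges. We record the equality pattern of $\pi$ on it, for which \eqref{eq:patterns} gives at most $(\e X_j/\nu_j)^{2\nu_j}$ possibilities.

With this pattern we can add up, in each row of $t'$, the non-zero entries with the same value of $\pi$, and place the sum at the first atom involved. Then $\pi$ is injective on the support of each row, so $H_j$ commutes with $\pi$. Applying $H_j$ yields $t^j$.

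The template $t=t^0$ depends only on the records, and it has at most $B_0\leq\Delta^C$ non-zero entries per row. The logarithm of the number of records is at most
\[
C\sum_j\nu_j\log(\e X_j/\nu_j)\leq C\sum_j\nu_j(\Lambda+j)\leq Cn\Lambda .\qedhere
\]
\end{proof}

\subsection{Distances}
We now attach points of $K$ to the atoms. The next lemma is the only place where flexibility is used.

\begin{lemma}\label{lem:labels}
Let $G$ be a graph with $n$ vertices and at most $Bn$ edges, where $B\geq2$, and let $0<\delta\leq1$. A \emph{labelling} assigns to each vertex $a$ an index $\beta_a$, a radius $R_a>0$ which depends only on $\beta_a$, and a point $z_a\in K$. The labellings split into at most $\exp(Cn\delta^{-\gamma}\log^2(B/\delta))$ classes such that within a class
\begin{enumerate}
\item the equality pattern of $(\beta_a)$ is constant, and
\item for every edge $ab$ with $\beta_a=\beta_b$, the number $\min\{3,d(z_a,z_b)/R_a\}$ varies by at most $\delta$.
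\end{enumerate}
\end{lemma}

\begin{proof}
For each $a$, list the members of $\U_{3R_a}$ at distance less than $3R_a$ from $z_a$. We allow repetitions, so that each list has $c_0$ entries. Fix the equality pattern of $(\beta_a)$ and the equality pattern between the list entries of adjacent vertices. By \eqref{eq:patterns} there are at most $\exp(Cn\log B)$ choices.

These patterns determine the subgraph $G'$ of all edges $ab$ for which $\beta_a=\beta_b$ and the two lists intersect. If $\beta_a=\beta_b$ and $ab$ is not in $G'$, then $d(z_a,z_b)\geq3R_a$. On $G'$ we have $d(z_a,z_b)\leq c_1R_a$, with $c_1=6+3c_0$.

Consider a component of $G'$ with $n_i$ vertices and $L_i\geq1$ edges. On it $R_a$ is constant. So the vectors $(d(z_a,z_b)/(c_1R_a))_{ab}\in[0,1]^{L_i}$ cannot $\tau$-shatter more than $n_i\flex(\tau)$ edges. We apply Lemma~\ref{lem:tools}(\ref{it:RV}) with accuracy $\delta/c_1$ and $v=\min\{L_i,Cn_i\delta^{-\gamma}\}\geq n_i/2$. It gives at most
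\[
\exp\big(Cn_i\delta^{-\gamma}\log^2(\e+L_i/(n_i\delta))\big)
\]
classes. Multiplying over the components and using the concavity of $\log^2(\e+\cdot)$ finishes the proof.
\end{proof}

For $U\in\U_r$ fix a point $z_U\in U$ and put $h_U=\max\{0,r-\operatorname{dist}(\cdot,U)\}$. If $h_U(z)>0$, then $z$ has distance less than $2c_0r$ from all points of $U$. Moreover,
\begin{equation}\label{eq:bumps}
\sum_{U\in\U_r}|h_U(z)-h_U(z')|^q\leq2c_0\min\{r,d(z,z')\}^q .
\end{equation}
We also fix a Lipschitz function $\varphi\geq0$, supported in $[1/2,2]$, with
\begin{equation}\label{eq:dyadic}
\sum_{R\in2^{\Z}}R^p\varphi(\tau/R)^q=\tau^p\qquad(\tau\geq0).
\end{equation}
For instance, take a Lipschitz function $\varphi_0\geq 0$ which is positive exactly on $(1/2,2)$, and put $\varphi(\tau)=\tau^{p/q}\varphi_0(\tau)/(\sum_R\varphi_0(\tau/R)^q)^{1/q}$ for $\tau>0$.

\begin{definition}[Configuration]
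A \emph{configuration} is a finite non-empty family of images $w_\beta$, radii $R_\beta>0$ and amplitudes $A_\beta>0$. With $\rho_{e\beta}=d_{w_\beta}(e)/R_\beta$, its \emph{profile} $u$ and its \emph{array} $y$ are
\[
u_e=\max_\beta\frac{A_\beta}{\ell_e}\varphi(\rho_{e\beta})\quad(e\in E_0),\qquad y_{e,(\beta,k,U)}=\frac{A_\beta}{R_\beta}\nabla_\ell(h_U\circ w_\beta)(e)\quad(e\in E).
\]
Here $k$ ranges from $k_0=\lceil\log_2(4c_0)\rceil$ to $k_1=k_0+\lceil\log_2\Delta\rceil$, and $U$ ranges over the finitely many members of $\U_{2^{-k}R_\beta}$ with $h_U\circ w_\beta\neq0$.
\end{definition}

By the choice of $k_0$,
\begin{equation}\label{eq:entries}
\begin{aligned}
|y_{e,(\beta,k,U)}|&\leq2^{-k}A_\beta/\ell_e&&\text{always},\\
y_{e,(\beta,k,U)}&=\pm2^{-k}A_\beta/\ell_e&&\text{if }\rho_{e\beta}\geq1/2\text{ and }w_\beta(e^\pm)\in U .
\end{aligned}
\end{equation}
Let $s_e$ be the largest value of $A_\beta/\ell_e$ with $\rho_{e\beta}\geq1/2$, or zero if there is none. Then $s_e\leq2^{k_0}\max_\alpha|y_{e\alpha}|$, and hence
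\begin{equation}\label{eq:s}
u_e\leq Cs_e,\qquad\sum_es_e^2\leq C(M+\omega(y)).
\end{equation}

\begin{lemma}\label{lem:profiles}
Let $1\leq T\leq\Delta$. The configurations with $\omega(y)\leq TM$ split into at most $\exp(CNT^\chi\Lambda^3)$ classes, such that profiles from the same class satisfy $\norm{u-u'}_2\leq C\sqrt M$.
\end{lemma}

\begin{proof}
For each configuration choose $t$ and $\pi$ by Theorem~\ref{thm:compress}. Write $\pi(a)=(\beta_a,k_a,U_a)$, $R_a=R_{\beta_a}$ and $z_a=z_{U_a}$. Let $G$ join two atoms if they lie in the support of a common row of $t$. This graph has at most $n\Delta^C$ edges. We classify the configurations by $t$, by the numbers $k_a$, and by the class of the labelling $(\beta_a,R_a,z_a)$ in Lemma~\ref{lem:labels} with $\delta=T^{-1/2}$. The number of classes is at most $\exp(CnT^{\gamma/2}\Lambda^2)$, as claimed.

Consider two configurations of the same class, and mark the second one by primes. For $e\in E_0$ let
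\[
\eta_e=\max_\alpha|(y-\pi t)_{e\alpha}|+\max_\alpha|(y'-\pi't)_{e\alpha}| .
\]
Then $\sum_e\eta_e^2\leq CM$. By \eqref{eq:s} and symmetry, it suffices to prove
\begin{equation}\label{eq:onesided}
u_e\leq u_e'+C\eta_e+C\delta s_e .
\end{equation}

We may assume $u_e>0$. Let $\beta$ attain the maximum in $u_e$, and put $s=A_\beta/\ell_e\leq s_e$ and $\rho=\rho_{e\beta}\geq1/2$. If $2^{-k_0}s\leq\eta_e$, then $u_e\leq C\eta_e$ and we are done. Otherwise let $k\leq k_1$ be maximal with $2^{-k}s>\eta_e$. Then
\begin{equation}\label{eq:k}
2^{-k}s\leq2\eta_e+\delta s .
\end{equation}
By \eqref{eq:entries}, row $e$ of $y$ has the entries $2^{-k_0}s$, $2^{-k}s$ and $-2^{-k}s$ in columns of the form $(\beta,k_0,U^0)$, $(\beta,k,U^+)$ and $(\beta,k,U^-)$. These entries exceed $\eta_e$ in modulus. So their columns are the images under $\pi$ of atoms $a^0,a^+,a^-$ in the support of row $e$ of $t$.

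Any two of these atoms are equal or adjacent in $G$. Hence they also have a common index $\beta'$ in the second configuration. Put $s'=A'_{\beta'}/\ell_e$ and $\rho'=\rho'_{e\beta'}$. Since $\pi$ and $\pi'$ are injective on the support of row $e$, each of the three atoms satisfies
\[
|y'_{e,\pi'(a)}-y_{e,\pi(a)}|\leq\eta_e .
\]

For $a^0$, this and \eqref{eq:entries} give $s'\geq s-2^{k_0}\eta_e$. For $a^\pm$, it shows that $\pm y'_{e,\pi'(a^\pm)}>0$. Thus the corresponding bump function is positive at $w'_{\beta'}(e^\pm)$, and this point lies within $2c_02^{-k}R'_{\beta'}$ of $z'_{a^\pm}$. The same holds without primes. Lemma~\ref{lem:labels}, applied to the edge $a^+a^-$, now yields
\[
|\min\{3,\rho\}-\min\{3,\rho'\}|\leq8c_02^{-k}+\delta .
\]
As $\varphi$ is Lipschitz and vanishes beyond $2$,
\[
u'_e\geq s'\varphi(\rho')\geq s\varphi(\rho)-Cs(2^{-k}+\delta)-C\eta_e .
\]
Together with \eqref{eq:k} this proves \eqref{eq:onesided}.
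\end{proof}

\subsection{Removing pairs}
Let $\Co\subset[0,\infty)^E$ be the closed convex cone generated by the vectors $(\mu_ed_w(e)^p)_e$ of all images $w$. Let $\sigma$ be uniformly distributed on $\{-1,1\}^{E_0}$, and put
\[
\mathcal R=\Ex\sup\Big\{\sum_{e\in E_0}\sigma_ec_e^{1/q}:\ c\in\Co,\ \norm{c}_1\leq M\Big\}.
\]

\begin{lemma}\label{lem:rad}
We have $\mathcal R\leq CM\Delta^{-1/\theta}$.
\end{lemma}

\begin{proof}
Let $I\geq0$ be the largest integer with $2^{I\chi}\leq\Delta$. Let $\mathcal P$ be the set of profiles of those configurations for which $\omega(2^{i/q}y)\leq2^iM$ for $i=0,\dots,I$.

Multiplying all amplitudes by a common factor multiplies $u$ and $y$ by this factor. So by Lemma~\ref{lem:profiles} with $T=2^i$, the set $\mathcal P$ splits into classes of diameter at most $C2^{-i/q}\sqrt M$. The logarithm of their number is at most $CN2^{i\chi}\Lambda^3\leq CM2^{i-I}\Lambda^3$. Let $u^i$ be a fixed representative of the class of $u\in\mathcal P$, and write
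\[
u=u^0+\sum_{i=1}^I(u^i-u^{i-1})+(u-u^I).
\]
By \eqref{eq:s}, $\norm{u^0}_2\leq C\sqrt M$. We apply the Cauchy--Schwarz inequality to the last term and Lemma~\ref{lem:tools}(\ref{it:LT}) to the others. Since $q>2$,
\begin{equation}\label{eq:chain}
\Ex\sup_{u\in\mathcal P}|\langle\sigma,u\rangle|\leq CM\Lambda^{3/2}\sum_{i=0}^I2^{-i/q}2^{(i-I)/2}+CM2^{-I/q}\leq CM\Lambda^{3/2}2^{-I/q}.
\end{equation}

It remains to represent $c^{1/q}$ by profiles. By continuity we may assume that $c\neq0$ is a finite sum, $c_e=\mu_e\sum_j\lambda_jd_{w_j}(e)^p$ with $\lambda_j>0$. Let $\beta=(j,R)$ run through the finitely many pairs with $R\in2^\Z$ and $\varphi(d_{w_j}(e)/R)\neq0$ for some $e$. With independent standard exponential variables $\xi_\beta$, define a random configuration by
\[
w_\beta=w_j,\qquad R_\beta=R,\qquad A_\beta=\frac{(\lambda_jR^p/\xi_\beta)^{1/q}}{\Gamma(1-1/q)} .
\]
For numbers $m_\beta\geq0$, the variable $\max_\beta m_\beta/\xi_\beta$ has the law of $\xi^{-1}\sum_\beta m_\beta$, where $\xi$ is standard exponential. By \eqref{eq:dyadic} and $\Ex\,\xi^{-1/q}=\Gamma(1-1/q)$ we get $\Ex u_e=c_e^{1/q}$.

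Furthermore, $\Ex\,\omega(\tau\xi^{-1/q})\leq\int_0^\infty\omega(\tau x^{-1/q})\,\mathrm{d}x=C|\tau|^q$, because $q>2$. Because $q>p$, we have for $\tau\geq0$
\[
\sum_{k\geq0}\sum_{R\in2^\Z}R^p\min\{2^{-k},\tau/R\}^q\leq C\sum_{k\geq0}2^{-kq}(2^k\tau)^p\leq C\tau^p .
\]
These two estimates and \eqref{eq:bumps} give $\Ex\,\omega(2^{i/q}y)\leq C2^i\norm{c}_1\leq C2^iM$. Therefore
\[
Z=1+\sum_{i=0}^I\frac{\omega(2^{i/q}y)}{2^iM}\qquad\text{satisfies}\qquad\Ex Z\leq C\Lambda .
\]
Since $\omega(\lambda\tau)\leq\lambda^2\omega(\tau)$ for $0\leq\lambda\leq1$, the profile $u/\sqrt Z$ belongs to $\mathcal P$. For every fixed $\sigma$ it follows that
\[
\sum_{e\in E_0}\sigma_ec_e^{1/q}\leq C\sqrt\Lambda\,\sup_{u\in\mathcal P}|\langle\sigma,u\rangle| .
\]
By \eqref{eq:chain}, $\mathcal R\leq CM\Lambda^2\Delta^{-1/(q\chi)}$. The claim follows from $q\chi<\theta$.
\end{proof}

\begin{lemma}\label{lem:step}
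There is $\tilde\mu\in[0,\infty)^E$ with at most $31M/32$ non-zero entries such that $|\Phi^{\tilde\mu}(w)-\Phi^\mu(w)|\leq C\Delta^{-1/\theta}\Phi^\mu(w)$ for all images $w$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:rad} we can choose $\eta=C\Delta^{-1/\theta}$ with $\eta>128q\mathcal R/M$. Let $h$ be the support function of the compact, convex and symmetric set
\[
\mathcal D=\{(c-c')|_{E_0}:\ c,c'\in\Co,\ \norm{c}_1+\norm{c'}_1\leq1\}.
\]
For a sign vector $\sigma$, let $x$ maximize $\langle\sigma,x\rangle$ subject to $x\in[-1,1]^{E_0}$ and $h(x)\leq\eta$. Call $e$ \emph{saturated} if $|x_e|=1$.

The origin is strictly feasible, so the Karush--Kuhn--Tucker conditions hold. They provide $\lambda\geq0$ and $v\in\mathcal D$ such that $\lambda\langle v,x\rangle=\lambda\eta$ and $\sigma-\lambda v$ lies in the normal cone of the cube at $x$. In particular $\lambda\eta\leq\langle\sigma,x\rangle\leq M$, and $\sigma_e=\lambda v_e$ unless $e$ is saturated. Hence there are $c,c'\in\Co$ with
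\[
\norm{c}_1+\norm{c'}_1\leq M,\qquad c_e-c_e'=\eta\sigma_e\quad\text{for all unsaturated }e\in E_0 .
\]

Suppose that for every $\sigma$ fewer than $M/16$ edges are saturated. At most $M/16$ edges have $c_e+c'_e>16$. On all remaining edges of $E_0$, the mean value theorem gives $\sigma_e(c_e^{1/q}-(c'_e)^{1/q})\geq\tau$, where $\tau=\eta/(16q)$. Let $\psi$ be the projection of $\R$ onto $[-\tau,\tau]$. Then
\[
\sum_{e\in E_0}\sigma_e\,\psi\big(c_e^{1/q}-(c'_e)^{1/q}\big)\geq\tau\,(|E_0|-M/4)\geq\tau M/4 .
\]
We average over $\sigma$ and use Lemma~\ref{lem:tools}(\ref{it:LT}). This gives $\tau M/4\leq2\mathcal R$, which contradicts the choice of $\eta$.

So some feasible $x$ has at least $M/16$ saturated edges. Replacing $x$ by $-x$ if necessary, at least $M/32$ of its entries equal $-1$. Extend $x$ by zero to $E$ and put $\tilde\mu_e=(1+x_e)\mu_e$. The constraint $h(x)\leq\eta$ gives $|\langle x,c\rangle|\leq\eta\norm{c}_1$ for all $c\in\Co$, which is the asserted estimate.
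\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Sufficiency.} Let $\Delta_0=C_2\ve^{-\theta}$ with a large constant $C_2\geq4$. Apply Lemma~\ref{lem:step} and delete the edges of weight zero. Repeat this until at most $\Delta_0N$ edges remain. Read backwards, the densities at which the lemma is applied are at least $\Delta_0(32/31)^i$, $i=0,1,\dots$. So the relative errors add up to at most $C\Delta_0^{-1/\theta}\leq\ve/2$. The total distortion lies between $1-\ve/2$ and $\exp(\ve/2)\leq1+\ve$.

\emph{Necessity.} Give a $\delta$-flexible graph unit weights. Let $\tilde\mu$ be an $\ve$-sparsifier of size at most $CN\ve^{-\theta}$, where $\ve=\delta^p/5$. Let $v$ and $v'$ be the vectors of Definition~\ref{def:flex} for $S=\{e:\tilde\mu_e\geq1\}$ and for its complement. Then
\[
\delta^p\sum_e|\tilde\mu_e-1|\leq\sum_e(\tilde\mu_e-1)\big(v_e^p-(v'_e)^p\big)\leq2\ve M .
\]
Thus at most $2M/5$ weights vanish, and $M\leq CN\delta^{-p\theta}$.
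\end{proof}

\begin{remark}
Finite Nagata dimension alone does not suffice. The path metric of the countable random graph takes the values $0,1,2$ and has finite Nagata dimension. Every finite graph is $1/2$-flexible for it.
\end{remark}

\section{Diffusion tensor sparsification}\label{sec:DT}
We now verify the hypotheses of Theorem~\ref{thm:main} for the target spaces used in imaging.

\subsection{Existence}
We consider the following class.

\begin{assumption}\label{ass:target}
$K$ is isometric to a subset of a finite $\ell_2$-product of rescaled copies of the spaces
\begin{enumerate}
\item $(\SPD(m),\dAI)$,
\item $\R^k$, $(\SPD(m),\dLE)$ and $(\SPD(m),\dBW)$,
\item smooth, closed, connected Riemannian manifolds with the geodesic distance.
\end{enumerate}
\end{assumption}

This covers circles, spheres, rotation groups and hyperbolic spaces. It also covers every simply connected symmetric space. Indeed, such a space is a product of Euclidean, compact and irreducible non-compact factors, and the last ones are, up to scale, totally geodesic in some $(\SPD(m),\dAI)$, see \cite[Chapter 2]{Eb}.

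\begin{lemma}\label{lem:flex}
Under Assumption~\ref{ass:target}, $K$ has finite Nagata dimension and $\flex(\delta)\leq C\log(2/\delta)$. Every doubling metric space satisfies $\flex(\delta)\leq C\delta^{-C}$.
\end{lemma}

\begin{proof}
The spaces in items 2 and 3 are doubling. For $\dBW$ this holds because $X\mapsto XX^T$ maps Euclidean balls onto balls of positive semidefinite matrices. So the Nagata dimension is finite by \cite{LS}.

Fix a graph with $N$ vertices and $M$ edges, and a small $\tau>0$. Consider all pairs $(w,R)$ with $d_w\leq R$. We assign to each of them one of at most $(C(1+M/N)/\tau)^{CN}$ codes, so that the code determines all numbers $d_w(e)/R$ up to $C\tau$. If the graph is $\delta$-flexible and $\tau=c\delta$, the $2^M$ pairs in Definition~\ref{def:flex} have distinct codes. This implies $M/N\leq C\log(2/\delta)$. Since codes for the factors of a product can be combined, three cases remain.

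\textbf{Case 1: The affine-invariant metric.} Put $t=\exp(\tau R)$ and $J=\lceil1/\tau\rceil$. For $e\in E$ and integers $|j|\leq J$, consider the symmetric matrix
\[
t^Jw(e^+)-t^{J+j}w(e^-).
\]
The code consists of the signs of the coefficients of the characteristic polynomials of all these matrices. By Descartes' rule the signs determine the number of positive eigenvalues of each matrix. By Sylvester's law of inertia, this is the number of eigenvalues $\lambda_i$ of $w(e^-)^{-1}w(e^+)$ which exceed $t^j$.

Since $|\log\lambda_i|\leq R$, the code determines the ordered numbers $(\log\lambda_i)/R$ up to $\tau$. Thus it determines $d_w(e)/R$ up to $\sqrt m\,\tau$. We have used at most $CM/\tau$ polynomials of degree at most $C/\tau$. Their $1+Nm(m+1)/2$ variables are $t$ and the entries of $w$. Lemma~\ref{lem:tools}(\ref{it:warren}) gives the required count.

\textbf{Case 2: Semialgebraic metrics.} The space $(\SPD(m),\dLE)$ is isometric to a Euclidean space. For $\R^k$ and for $\dBW$, the set $\{(z,z',r):d(z,z')\leq r\}$ is semialgebraic by the Tarski--Seidenberg theorem. So each of the inequalities $d_w(e)\leq j\tau R$, $0\leq j\leq J$, is decided by the signs of boundedly many polynomials of bounded degree in $(w,R)$. We conclude as before.

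\textbf{Case 3: Closed manifolds.} By Nash's theorem we regard $K$ as a submanifold of $\R^k$. The ratio $d(z,z')/|z-z'|$, set to $1$ on the diagonal, lies in $[1,C]$ and equals $1+O(|z-z'|)$. Fix a $\tau^2$-net of $K$ with at most $(C/\tau)^{C}$ points. The net points nearest to $z$ and $z'$ determine the ratio up to $C\tau$. Indeed, if they are within $\tau$ of each other, the ratio is $1+O(\tau)$. Otherwise they determine numerator and denominator with relative error $O(\tau)$. We record the nearest net point of each $w(x)$, together with the code of Case 2 for $\R^k$.

Finally let $K$ be doubling. Take a maximal $\tau R$-separated set. Colour it with at most $C\tau^{-C}$ colours, so that distinct points within distance $4R$ have different colours. For each vertex $x$ choose a net point within $\tau R$ of $w(x)$. Record its colour and, for each colour, its distance to the net point of that colour within $2R$, if there is one. The distances are recorded as rounded multiples of $\tau R$. This determines $d_w/R$ up to $C\tau$ with at most $\exp(CN\tau^{-C})$ codes. Hence $\flex(\delta)\leq C\delta^{-C}$.
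\end{proof}

Under Assumption~\ref{ass:target} we can therefore apply Theorem~\ref{thm:main} with arbitrarily small $\gamma>0$. This proves the result announced in \eqref{eq:goal}.

\begin{theorem}\label{thm:DT}
Let $K=(\SPD(m),\dAI)$, or more generally let Assumption~\ref{ass:target} hold. Let $p\geq1$ and $\theta>\max\{p,2\}$. Then for every $\ve\in(0,1)$, every weighted graph on $N$ vertices has an $\ve$-sparsifier of size at most
\[
\boxed{C(K,p,\theta)\,N\ve^{-\theta}.}
\]
For an arbitrary doubling metric space $K$ the same holds with some $\theta=\theta(K,p)$.
\end{theorem}

For data $w^\delta:V\to K$, an inpainting domain $D\subset V$ and $\alpha>0$, the discretized functional of \cite{FMS} has the form
\[
\F^\mu(w)=\sum_{x\in V\setminus D}d^p(w(x),w^\delta(x))+\alpha\,\Phi^\mu(w).
\]

\begin{corollary}
Let $\ve\leq1/2$ and let $\tilde\mu$ be given by Theorem~\ref{thm:DT}. For all $w^\delta$, $D$ and $\alpha$, every minimizer $\tilde w$ of $\F^{\tilde\mu}$ satisfies $\F^\mu(\tilde w)\leq(1+4\ve)\inf\F^\mu$. If $d=\dAI$, $p=2$ and $w^*$ minimizes $\F^\mu$, then
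\[
\sum_{x\in V\setminus D}\dAI^2(\tilde w(x),w^*(x))\leq4\ve\,\F^\mu(w^*).
\]
\end{corollary}

\begin{proof}
The first claim follows from $(1-\ve)\F^\mu\leq\F^{\tilde\mu}\leq(1+\ve)\F^\mu$. For the second, let $S$ be the sum on the left, and let $w_t$ be the pointwise geodesic from $w^*$ to $\tilde w$. The convexity inequalities of Hadamard spaces \cite{Stu} give
\[
\F^\mu(w^*)\leq\F^\mu(w_t)\leq(1-t)\F^\mu(w^*)+t\F^\mu(\tilde w)-t(1-t)S .
\]
Letting $t\to0$ yields $S\leq\F^\mu(\tilde w)-\F^\mu(w^*)$.
\end{proof}

\subsection{Optimality}
Images with values in a single geodesic already show that the threshold for $\theta$ cannot be lowered.

\begin{lemma}\label{lem:lower}
Let $K$ contain an isometric copy of a non-degenerate interval. For every small $\ve>0$ there are arbitrarily large graphs all of whose $\ve$-sparsifiers have size at least $cN\ve^{-\max\{p,2\}}$.
\end{lemma}

\begin{proof}
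Images with two values show that a sparsifier preserves all cuts up to $1\pm\ve$. For suitable graphs this requires $cN\ve^{-2}$ edges \cite{ACK}.

For the exponent $p$, take the cube $V=\{0,1\}^J$ with unit weights. Let $\tilde\mu$ be an $\ve$-sparsifier of size at most $BN$, where $\ve\leq1/2$ and $1\leq B\leq J/8$. In some coordinate direction $i$ at most $BN/J$ edges are retained. Testing with the function $x_i$ shows that their total weight $W$ is at least $N/4$. Let $S$ be the set of their endpoints with $x_i=1$. Put $t=B^{-1/p}$ and $f_\pm=x_i\pm t\mathbf 1_S$. After scaling, these are images with values in $K$.

Edges in the other directions contribute equally to the energies of $f_+$ and $f_-$. Hence
\[
(\Phi^{\tilde\mu}-\Phi^\mu)(f_+)-(\Phi^{\tilde\mu}-\Phi^\mu)(f_-)=\big((1+t)^p-(1-t)^p\big)(W-|S|)\geq tN/4 .
\]
The left side is at most $\ve(2^pN+2t^pJ|S|)\leq\ve(2^p+2)N$. So $B\geq c\ve^{-p}$, and it remains to choose $J$ large.
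\end{proof}

\section{Comparison of the two metrics}\label{sec:comp}
For a standard Gaussian vector $g$, the number $\Ex|\langle g,v\rangle|^p$ is a fixed multiple of $|v|^p$. So every $\ve$-sparsifier for $K=\R$ is an $\ve$-sparsifier for $(\SPD(m),\dLE)$, for all $m$ at once. The affine-invariant metric behaves differently in both respects.

\subsection{Scalar accuracy does not transfer}
The next proof compares point-line incidences with incidences shifted by a highly divisible integer. This idea comes from communication complexity \cite{GHRS}; we prove the estimate that we need.

\begin{theorem}\label{thm:notransfer}
Let $p\geq1$, $\eta\in(0,1)$ and $q_0<\infty$. There are weights $\mu$ and $\tilde\mu$ on a graph such that $\tilde\mu$ is an $\eta$-sparsifier for $K=\R$ and every exponent in $[1,q_0]$, but not a $1/6$-sparsifier for $(\SPD(3),\dAI)$ and the exponent $p$.
\end{theorem}

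\begin{proof}
Take the complete bipartite graph on two copies of $\{1,\dots,n\}\times\Z/P\Z$. We call their elements points $(x,y)$ and lines $(a,b)$. Let $W$ be the matrix with all entries $1/(nP)$, and define doubly stochastic matrices $A_h$ by
\[
(A_hf)(a,b)=\frac1n\sum_{x=1}^nf(x,ax+b+h).
\]
We put $\mu=W+A_0$ and $\tilde\mu=W+A_h$ with $h=Q!$. The integers $Q$, $n$ and $P$ are chosen large, in this order.

\textbf{Step 1: The spectral norm.} Take the Fourier transform in the second variable. At the frequency $\xi\in P^{-1}\Z$, the operator $A_h-A_0$ becomes $(\e^{2\pi\mathrm i\xi h}-1)F_\xi$, where $F_\xi=n^{-1}(\e^{2\pi\mathrm i\xi ax})_{a,x}$ has norm at most $1$. Let $[\![\cdot]\!]$ denote the distance to $\Z$.

If $[\![k\xi]\!]\leq2Q/n$ for some $1\leq k\leq Q$, then $|\e^{2\pi\mathrm i\xi h}-1|\leq4\pi Qh/n$, because $k$ divides $h$. Otherwise, the integers $k$ with $[\![k\xi]\!]\leq Q/n$ are more than $Q$ apart. Bounding the row sums of $F_\xi^*F_\xi$ then gives
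\[
\norm{F_\xi}_{2\to2}^2\leq\frac1{n^2}\sum_{|k|<n}\min\Big\{n,\frac1{2[\![k\xi]\!]}\Big\}\leq\frac1n+\frac3Q .
\]
Thus $\norm{A_h-A_0}_{2\to2}$ can be made arbitrarily small, uniformly in $P$. The norms on $\ell_1$ and $\ell_\infty$ are at most $2$. By the Riesz--Thorin theorem, the norm on $\ell_r$ is also arbitrarily small for each fixed $1<r<\infty$.

\textbf{Step 2: Scalar images.} Fix an even integer $q>q_0$ and consider the exponent $q$. A scalar image consists of a function $f$ on the points and a function $g$ on the lines. After subtracting a constant from both, $g$ has mean zero. Jensen's inequality gives $\norm{f}_q^q\leq\Phi^W$, and the triangle inequality then gives $\norm{g}_q^q\leq2^q\Phi^W$. By double stochasticity,
\[
\Phi^{\tilde\mu}-\Phi^\mu=\sum_{j=1}^{q-1}\binom qj(-1)^j\big\langle g^{q-j},(A_h-A_0)f^j\big\rangle .
\]
By H\"older's inequality and Step 1 with $r=q/j$, this is at most $\eta\Phi^W\leq\eta\Phi^\mu$ in modulus, if $Q$ and $n$ are large. The estimate passes to every exponent $p'<q$ through the identity
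\[
|s-s'|^{p'}=c_{p',q}\int_0^\infty\!\!\int_0^{2\pi}|\cos(\tau s+\phi)-\cos(\tau s'+\phi)|^q\,\mathrm{d}\phi\,\frac{\mathrm{d}\tau}{\tau^{1+p'}} .
\]

\textbf{Step 3: A tensor image.} Represent $y$ and $b$ in $\{0,\dots,P-1\}$. Let $v$ and $l$ be the unit vectors in the directions $(x,y,1)$ and $(a,-1,b)$. For $T>1$ put
\[
w(x,y)=I+(T-1)vv^{\mathsf T},\qquad w(a,b)=\big(I+(T-1)ll^{\mathsf T}\big)^{-1}.
\]
The matrix $w(a,b)^{-1}w(x,y)$ has the eigenvalue $1$. Its other two eigenvalues have product $T^2$ and sum $2T+(T-1)^2\langle v,l\rangle^2$. As $T\to\infty$, the distance of the two tensors divided by $\log T$ therefore tends to $\sqrt2$ if $y=ax+b$ in $\Z$, and to $2$ otherwise.

The equation $y=ax+b$ holds for all but a fraction at most $n^2/P$ of the edges of $A_0$. If $P>h$, it holds for no edge of $A_h$. Letting first $T$ and then $P$ tend to infinity, we obtain
\[
\liminf\frac{\Phi^{\tilde\mu}(w)-\Phi^\mu(w)}{\Phi^\mu(w)}\geq\frac{2^p-2^{p/2}}{2^p+2^{p/2}}\geq\frac{\sqrt2-1}{\sqrt2+1}>\frac16 .\qedhere
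\]
\end{proof}

\subsection{Dependence on the size of the tensors}
For the affine-invariant metric the constant in Theorem~\ref{thm:DT} has to depend on $m$.

\begin{theorem}\label{thm:dim}
Let $m=2^N$ and $\ve\leq1/2$. For $K=(\SPD(m),\dAI)$, every $\ve$-sparsifier of the complete graph on $N$ vertices with unit weights has size at least $(1-10\ve)\binom N2$.
\end{theorem}

\begin{proof}
Let $X_i$ and $Z_i$ act as $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right)$ on the $i$th factor of $(\R^2)^{\otimes N}$. Put
\[
P_j=X_j\prod_{i<j,\ \tilde\mu_{ij}=0}Z_i .
\]
These matrices are symmetric involutions and are pairwise orthogonal for the Frobenius product. Two of them anticommute if $\tilde\mu_{ij}=0$ and commute otherwise. Let $w(j)=\exp(tP_j)$ and $w'(j)=\exp(tX_j)$ with $t>0$.

All pairs in $w'$, and all retained pairs in $w$, have distance $t\sqrt{2m}$. Hence $\Phi^{\tilde\mu}(w)=\Phi^{\tilde\mu}(w')$, and so $\Phi^\mu(w)\leq(1+4\ve)\Phi^\mu(w')$. For an omitted pair, $B=w(i)^{-1}w(j)$ satisfies $B+B^{-1}=2\cosh^2(t)I$. Its distance is thus $\sqrt m\operatorname{arcosh}(\cosh^2t)$, which is asymptotic to $2t\sqrt m$ as $t\to\infty$. If a fraction $\kappa$ of the pairs is omitted, we obtain $\kappa(2^{p/2}-1)\leq4\ve$. Therefore $\kappa\leq10\ve$.
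\end{proof}

\subsection{Conclusion}
Up to any prescribed relative error, the discretized metric double integral with its full kernel is a sum of a bounded number of distances per pixel. This holds for all diffusion tensor images at once, in the affine-invariant as well as in the log-Euclidean geometry. Within the spaces of finite Nagata dimension, flexibility is the only obstruction.

Two questions remain open. Theorem~\ref{thm:DT} is an existence result: the weights have to be found only once for a given kernel, but our proof does not find them in polynomial time. We also do not know whether the endpoint $\theta=\max\{p,2\}$ is admissible for the affine-invariant metric.

\end{document}
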